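# The Limits of Upcycling in Private Over-the-Air Federated Learning: A Logarithmic Error Floor for Bounded Proximal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning with FedProx or Upcycled-FL, the server receives a noisy average of proximal updates and may process it further at no privacy cost. We ask how much accuracy such processing can recover. We assume full participation, exact local solves, aligned channel gains and Gaussian noise. The server may choose the broadcast model, the noise level and a proximal weight of at most $\mu$ adaptively, over any number of rounds. For Lipschitz, $L$-smooth losses with gradient dissimilarity $\kappa$ and $\mu\ge24L$, the minimax gradient norm with $n$ records in dimension $d$ is of order
$$\frac{L\kappa}{\mu}\,\min\Big\{1,\frac{d}{\log n}\Big\}.$$
This holds for large $n$ when the number of clients is a positive power of $n$, the allowed weights include $[\mu/2,\mu]$ and have bounded ratio, $\varepsilon\le n$, and the error due to privacy noise alone is polynomially smaller than $L\kappa/\mu$. Achievability rests on analytic continuation in the proximal weight. The converse constructs two convex federations with separated minimizers whose averaged updates agree, at every model and every allowed weight, to within any prescribed inverse power of the number of clients.

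## I. Introduction

Over-the-air federated learning (OTA-FL) lets clients transmit simultaneously, so that the channel adds their updates [1]. The server sees only a noisy sum, and the noise can provide differential privacy (DP) [2]. Whatever the server computes from that sum costs neither privacy nor client energy. It is therefore attractive to move as much work as possible to the server.

### A. Related Work

Mao, Yin, Yener and Liu [3] combine channel inversion and a cooperative jammer with FedAvg [4], FedProx [5] and Upcycled-FL [6]. In Upcycled-FL, each proximal round is followed by a data-free extrapolation at the server. The convergence bound of [3] has terms that persist as the number of rounds grows and the noise vanishes. It leaves open whether a better server could eliminate such a floor.

Averaged local updates are known to have biased fixed points [7], [8], and Wang [9] recently quantified this bias for proximal updates on strongly convex losses. The bias can be removed with client control variates [10] or by letting the proximal weight grow [11]. Server extrapolation speeds up FedProx when the clients share a minimizer [12], [13].

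The closest positive result is due to Mangold *et al.* [14]. They combine FedAvg runs with different step sizes by Richardson–Romberg extrapolation, which cancels the leading bias term when third derivatives are bounded. Bach [15] applies Richardson extrapolation to smoothing and regularization parameters.

To our knowledge, existing lower bounds on the bias concern specified update rules. Information-theoretic lower bounds for over-the-air optimization [16] and for private stationary points [17] cover general algorithms, but they decay polynomially in the number of channel uses or records.

### B. Contributions

We keep the proximal client update of [3] and allow an arbitrary server. Put $\alpha_0=L\kappa/\mu$. Within the model of Section II, we show the following.

1. **Varying the weight removes the bias in principle.** The noiseless averages for weights in $[\mu/2,\mu]$ determine the global gradient, with no convexity or higher derivatives. A private algorithm attains error $O(\alpha_0d/(d+\log S))$ when $S\ge1$, where $S$ is a signal-to-noise parameter proportional to $n$ (Theorem 2). With the single weight $\mu$, error of order $\alpha_0$ is unavoidable (Theorem 3).
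2. **No server does better.** With polynomially many clients and a weight range of bounded ratio, every private protocol has worst-case error $\Omega(\alpha_0\min\{1,d/\log n\})$, even for convex losses (Theorems 4 and 5).

The bounds match when $S$ is at least a positive power of $n$. In that regime, beating $\alpha_0$ by a large factor $\lambda$ takes $\exp(\Theta(\lambda d))$ records. Once $d\ge\log n$, no upcycling rule improves on FedProx with a server step size by more than a constant factor.

Several ideas are borrowed. Uniqueness with severe instability is familiar from limited-angle tomography [18] and analytic extrapolation [19]. Our smoothing kernel is of Jackson type [20]. The converse uses Gaussian smoothing of lattices [21], which also underlies lattice wiretap codes [22].

### C. Organization

Section II gives the model. Section III presents the algorithm and its privacy guarantee, and Section IV its convergence. Section V states the lower bounds, and Section VI concludes. Appendices A–E contain the proofs.

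## II. System Model

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change. The constants $c_A,C_A$ and $c_\gamma,C_\gamma$ depend only on their subscripts.

### A. Federated Learning Model

There are $K$ clients and $n$ records. Client $i$ holds a dataset $\mathcal D_i$ and has weight $p_i=|\mathcal D_i|/n$. The local and global losses on $\mathbb R^d$ are
$$F_i(w)=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}F(w,\xi),\qquad f=\sum_ip_iF_i .$$
We identify a record with its loss function. The upper bound allows any dataset sizes. The lower bounds use $|\mathcal D_i|=n/K$.

**Assumption 1** (Smoothness and bounded gradients). Each $\nabla F(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 2** (Dissimilarity and initial gap). For all $i$ and $w$, $\|\nabla F_i(w)-\nabla f(w)\|\le\kappa$. Moreover, $f(0)-\inf f\le\Delta$.

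A dataset is *admissible* if it satisfies both assumptions. Throughout,
$$0<\kappa\le G,\qquad \Delta\ge\kappa^2/L,\qquad \mu\ge24L .$$

The bound $\kappa$ is the condition that [3, Lemma 2] offers as sufficient for $B$-dissimilarity. Exact $B$-dissimilarity also forces every client to be stationary wherever $f$ is. We do not impose this, and our converse makes no claim about that case.

Given a model $w$ and a proximal weight $\nu$, the local solution and the averaged update are
$$P_i(w,\nu)=\arg\min_x\Big\{F_i(x)+\frac\nu2\|x-w\|^2\Big\},\qquad U(w,\nu)=\sum_ip_i\big(P_i(w,\nu)-w\big).$$
The minimizer exists and is unique wherever our proofs use it. Any convention may be adopted elsewhere.

### B. Communication Model

Fix $\underline\mu\in[0,\mu]$. A *protocol* runs for an arbitrary finite number $M$ of rounds. In round $m$, the server uses its past observations and its random seed to choose $w_m\in\mathbb R^d$, $\nu_m\in[\underline\mu,\mu]$ and $\sigma_m>0$. It then receives
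$$y_m=U(w_m,\nu_m)+\sigma_mz_m,\tag{1}$$
where the $z_m\sim\mathcal N(0,I_d)$ are independent. At the end it outputs a model $\hat w$.

Equation (1) is the rescaled uplink of [3] when channel inversion is exact, that is, when the power-limiting factors $s_i$ of that paper equal one. The noise combines receiver noise and jamming. We impose no power limit, so every noise level is available.

FedProx and Upcycled-FL use $\nu_m=\mu$. FedAvg, as formulated in [3], uses $\nu_m=0$. We measure the range of weights by
$$Q=\frac{\mu+L}{\underline\mu+L}.$$

### C. Differential Privacy

The *transcript* consists of the server's seed and $y_1,\dots,y_M$.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-DP if $\Pr_{\mathcal D}[\mathcal B]\le e^\varepsilon\Pr_{\mathcal D'}[\mathcal B]+\delta$ for every transcript event $\mathcal B$ and all datasets $\mathcal D,\mathcal D'$ that satisfy Assumption 1 and differ by replacing one record.

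We take $\varepsilon>0$ and $0<\delta\le1/20$, and write $\bar\varepsilon=\min\{\varepsilon,1\}$. The minimax error is
$$\mathcal R^*=\inf_{(\varepsilon,\delta)\text{-DP protocols}}\ \sup_{\text{admissible }\mathcal D}\ \mathbb E\|\nabla f(\hat w)\| .$$

## III. Private Upcycling Across Proximal Weights

In this section and the next, $\underline\mu\le\mu/2$.

### A. Extrapolation Design

For $t\in[1,2]$, define
$$u(w,t)=-\frac\mu t\,U(w,\mu/t)=\sum_ip_i\nabla F_i\big(P_i(w,\mu/t)\big).$$
The second equality is the local optimality condition. That condition also gives $\|P_i(w,\mu)-w\|\le\|\nabla F_i(w)\|/(\mu-L)$, and hence
$$\|u(w,1)-\nabla f(w)\|\le\frac L{\mu-L}\big(\kappa+\|\nabla f(w)\|\big).\tag{2}$$

The true gradient corresponds to $t=0$, which the server cannot request. In one dimension this is a tomography problem. The value $u(w,t)$ integrates the signed regions under the graphs $v=F_i'(x)$ along the line $x+tv/\mu=w$. The server sees a limited range of directions and wants the vertical one.

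The function $u$ need not be differentiable in $t$. However, it becomes analytic in $t$ when the broadcast model is suitably randomized. For $\lambda\ge1$, let $\phi$ be the probability density
$$\phi(y)=\frac1Z\Big(\frac{\sin\|y\|}{\|y\|}\Big)^{4d}e^{-d\|y\|^2/\lambda}.$$
For an integer $J\ge1$ and $1\le j\le J$, put
$$t_j=1+\frac jJ,\qquad c_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$
The $c_j$ are the Lagrange weights for extrapolating to zero.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Let $\lambda\ge1$, $\ell=\kappa/(\mu\lambda)$, $J=\lceil C_1\lambda d\rceil$ and $Y\sim\phi$. Under Assumption 1, if $\|\nabla F_i(w)\|\le3\kappa$ for all $i$, then*
$$\Big\|\sum_{j=1}^Jc_j\,\mathbb E\,u(w+\ell Y,t_j)-\nabla f(w)\Big\|\le\frac{4\alpha_0}\lambda,\qquad\sum_{j=1}^J|c_j|\le(4e)^J .$$

*Proof.* See Appendix A. ∎

Taking $\kappa=G$ and $\lambda\to\infty$ shows that the restriction of $U$ to $\mathbb R^d\times[\mu/2,\mu]$ determines $\nabla f$.

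A *probe* at $(w,t)$ is a round with model $w$, weight $\nu=\mu/t$ and noise level $\bar\sigma/\nu$, after which the received signal is multiplied by $-\nu$. It returns $u(w,t)$ plus $\mathcal N(0,\bar\sigma^2I_d)$ noise.

> **Algorithm 1: Private Multi-Weight Upcycling**
>
> **Parameters:** $\lambda,J,R,T,\bar\sigma$. Set $x_0=0$ and $\ell=\kappa/(\mu\lambda)$.
>
> For $k=0,\dots,T-1$:
> 1. Let $\tilde u$ be the average of $R$ probes at $(x_k,1)$.
> 2. For $1\le j\le J$, let $\tilde u_j$ be the average of $R$ probes at $(x_k+\ell Y,t_j)$, with a fresh $Y\sim\phi$ for each probe. Set $\hat u=\sum_jc_j\tilde u_j$.
> 3. If $J=0$ or $\|\tilde u\|>\kappa$, set $g=\tilde u$. Otherwise, let $g$ be the projection of $\hat u$ onto the ball of radius $2\kappa$ about the origin.
> 4. Set $x_{k+1}=x_k-g/L$.
>
> **Output:** a uniformly random element of $x_0,\dots,x_{T-1}$.

The algorithm uses $M=T(J+1)R$ rounds. For $J=0$, it is FedProx with repeated transmissions and a server step size.

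### B. Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP when*
$$\bar\sigma^2=\frac{81MG^2\log(1/\delta)}{2n^2\bar\varepsilon^2}.\tag{3}$$

*Proof.* See Appendix B. ∎

## IV. Convergence Analysis

Define
$$S=\frac{n\bar\varepsilon\,\alpha_0^2}{G\sqrt{L\Delta d\log(1/\delta)}}.$$
The standard error bound for noisy gradient descent is of order $\alpha_0/\sqrt S$ (see [17]). Thus $S\ge1$ is the regime in which the proximal bias dominates.

**Theorem 2** (Achievability). *Suppose $\underline\mu\le\mu/2$ and $S\ge1$. With noise level (3) and suitable parameters, Algorithm 1 uses $O(n^2)$ rounds and, on every admissible dataset, satisfies*
$$\mathbb E\|\nabla f(\hat w)\|\le C\,\frac{L\kappa}\mu\cdot\frac d{d+\log S}.$$

*Proof.* See Appendix B. ∎

For fixed $d$ and $\mu$, the error tends to zero as $n$ grows. It does so slowly, because reducing the bias by a factor $\lambda$ amplifies the noise by $e^{O(\lambda d)}$. We show next that this price is necessary.

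## V. Lower Bounds

We begin with a single proximal weight, as used by Upcycled-FL.

**Theorem 3** (One weight). *Let $K$ be even. There are two admissible datasets with convex losses such that, for every $w$,*
$$U^+(w,\mu)=U^-(w,\mu),\qquad\max_\pm\|\nabla f^\pm(w)\|\ge c\alpha_0 .$$
*Hence every protocol with $\nu_m\equiv\mu$ has worst-case expected error at least $c\alpha_0/2$, even without noise.*

*Proof.* See Appendix C. ∎

Lemma 1 rules out exact equality for all weights in $[\mu/2,\mu]$. Our main construction achieves equality up to any inverse polynomial.

**Theorem 4** (Nearly indistinguishable federations). *Let $A\ge1$, $d\ge1$ and $K\ge(2Q)^{C_A}$. There are two admissible datasets with convex losses and $K$ equally sized clients such that, for all $w\in\mathbb R^d$ and $\nu\in[\underline\mu,\mu]$,*
$$\|U^+(w,\nu)-U^-(w,\nu)\|\le K^{-A}\frac\kappa{\nu+L},\tag{4}$$
$$\max_\pm\|\nabla f^\pm(w)\|\ge c_A\,\alpha_0\min\Big\{\frac d{\log K},\frac1{\log(2Q)}\Big\}.\tag{5}$$

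*Proof.* See Appendix D. ∎

The losses carry small bumps on one of two cosets of a lattice, and the coset determines the direction of the gradient at the origin. Each client also has a linear term, which shifts the point where its proximal step meets the bumps. Averaging over Gaussian shifts hides the coset.

The difficulty is to do this with $K$ equally weighted clients. Random sampling would leave an error of order $K^{-1/2}$, which is far larger than the influence of one record. We use moment matching and an exact-count rounding scheme instead.

Define the total signal-to-noise ratio of a run as
$$\mathsf{SNR}=\sum_{m=1}^M\frac{\kappa^2}{(\nu_m+L)^2\sigma_m^2}.$$

**Theorem 5** (Converse). *Let $0<\gamma\le1$, $K\ge n^\gamma$ and $n\ge(2Q)^{C_\gamma}$. Suppose a protocol either is $(\varepsilon,\delta)$-DP with $\varepsilon\le n$, or always has $\mathsf{SNR}\le n^4$. Then, on some admissible dataset with convex losses, with probability at least $3/8$,*
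$$\|\nabla f(\hat w)\|\ge c_\gamma\,\frac{L\kappa}\mu\min\Big\{\frac d{\log n},\frac1{\log(2Q)}\Big\}.$$

*Proof.* See Appendix E. ∎

The theorem allows $\underline\mu=0$, so it covers servers that interleave FedAvg and FedProx rounds. Together with Theorem 2, it gives the minimax rate.

**Corollary 1.** *Fix $0<\gamma\le1/2$. Suppose $K\ge n^\gamma$, $S\ge n^\gamma$, $\varepsilon\le n$, $\underline\mu\le\mu/2$ and $Q\le1/\gamma$. For equally sized clients and $n\ge C_\gamma$,*
$$c_\gamma\frac{L\kappa}\mu\min\Big\{1,\frac d{\log n}\Big\}\le\mathcal R^*\le C_\gamma\frac{L\kappa}\mu\min\Big\{1,\frac d{\log n}\Big\}.$$

## VI. Conclusion

Under the conditions of Corollary 1, we determined how much of the proximal bias a server can remove from noisy over-the-air averages. It can gain a factor of order $\max\{1,(\log n)/d\}$ and no more, whatever its extrapolation rule, Gaussian jamming schedule or number of rounds. An error that decays polynomially in $n$ requires leaving this model, for example by letting $\mu$ grow or by using client control variates.

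The constants are not optimized, and Theorem 5 needs many clients. We have not determined the rate for a fixed number of clients, for finitely many local gradient steps, or for unequal channel gains that vary between rounds.

## Appendix

For $p\in\mathbb C^d$, write $p\cdot p=\sum_jp_j^2$. We twice use the inequality
$$|\operatorname{Im}\sqrt{p\cdot p}\,|\le\|\operatorname{Im}p\|.\tag{6}$$
It follows from $2(\operatorname{Im}\sqrt{p\cdot p})^2=|p\cdot p|-\operatorname{Re}(p\cdot p)\le2\|\operatorname{Im}p\|^2$.

### A. Proof of Lemma 1

*The kernel.* Let $\omega_d\ge(2/\sqrt d)^d$ be the volume of the unit ball. Integrating over that ball gives
$$Z\ge\omega_d(\sin1)^{4d}e^{-d}\ge\omega_de^{-2d}.$$
Consequently,
$$\mathbb E\|Y\|\le2+e^{2d}d\int_2^\infty r^{-3d}\,dr\le3 .$$
Replacing $\|y\|^2$ by $p\cdot p$ extends $\phi$ to an entire function. By (6) and $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$,
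$$|\phi(p)|\le Z^{-1}\exp\Big(4d\|\operatorname{Im}p\|-\frac d\lambda\operatorname{Re}(p\cdot p)\Big).\tag{7}$$

*Change of variables.* Put $g_i(x)=\nabla F_i(w+\ell x)/(\mu\ell)$. This map is $(L/\mu)$-Lipschitz, and $\|g_i(0)\|\le3\lambda$. The local optimality condition says that $P_i(w+\ell y,\mu/t)=w+\ell x$ exactly when $y=x+tg_i(x)$.

For $t\in[0,2]$, the map $x\mapsto x+tg_i(x)$ is a bi-Lipschitz bijection whose Jacobian is positive almost everywhere. Define
$$H(t)=\sum_ip_i\int\big(g_i(x)-g_i(0)\big)\,\phi\big(x+tg_i(x)\big)\det\big(I+tDg_i(x)\big)\,dx .$$
Changing variables gives, for $t\in[1,2]$,
$$\mathbb E\,u(w+\ell Y,t)=\nabla f(w)+\mu\ell H(t).\tag{8}$$
Also, $\|H(0)\|\le(L/\mu)\,\mathbb E\|Y\|\le3L/\mu$.

*Continuation.* The integrand is entire in $t$. For complex $|t|\le6$, the determinant has modulus at most $(5/4)^d$, and $\|tg_i(x)\|\le18\lambda+\|x\|/4$. Write $\|x\|=\lambda r$. At $p=x+tg_i(x)$, the exponent in (7) is at most
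$$\lambda d\Big[4\big(18+\tfrac r4\big)-r^2+2r\big(18+\tfrac r4\big)+\big(18+\tfrac r4\big)^2\Big]=\lambda d\Big[396+46r-\tfrac7{16}r^2\Big]\le\lambda d\Big[C-\tfrac{r^2}4\Big].$$
This bound is integrable in $x$ after exponentiation. Hence $H$ is holomorphic for $|t|<6$ and continuous for $|t|\le6$, with
$$\|H(t)\|\le\frac L\mu\,\frac{e^{C\lambda d}}{\omega_d}\int\|x\|e^{-d\|x\|^2/(4\lambda)}dx\le\frac L\mu e^{C\lambda d}(\pi\lambda)^{d/2}\sqrt{2\lambda}\le\frac L\mu e^{C'\lambda d}.$$

Hermite's remainder formula reads
$$H(0)-\sum_jc_jH(t_j)=\frac1{2\pi\mathrm i}\oint_{|t|=6}\frac{H(t)}t\prod_j\frac{-t_j}{t-t_j}\,dt .$$
Each factor in the product has modulus at most $1/2$. For $C_1=C'/\log2$, the remainder therefore has norm at most $L/\mu$, so $\|\sum_jc_jH(t_j)\|\le4L/\mu$. Since $\sum_jc_j=1$ and $L\ell=\alpha_0/\lambda$, equation (8) gives the first claim.

Finally, $|c_j|\le(2J)^{J-1}/((j-1)!(J-j)!)$. Summing over $j$ gives $\sum_j|c_j|\le(4J)^{J-1}/(J-1)!\le(4e)^J$. ∎

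### B. Proofs of Theorems 1 and 2

*Privacy.* Replacing a record of client $i$ changes $\nabla F_i$ by at most $2G/|\mathcal D_i|$. The local problem is $(\nu-L)$-strongly convex, and $\nu\ge12L$. Hence $u$ changes by at most $2G\nu/(n(\nu-L))\le3G/n$.

We use three facts about zero-concentrated DP (zCDP) from [23]. A Gaussian mechanism with sensitivity $s$ and variance $\bar\sigma^2$ is $s^2/(2\bar\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Under (3), $\rho=\bar\varepsilon^2/(9\log(1/\delta))$, so the privacy level is at most $\bar\varepsilon/9+2\bar\varepsilon/3\le\varepsilon$. This proves Theorem 1.

*Parameters.* Given $\lambda$ and $J$, put
$$\alpha=\alpha_0/\lambda,\qquad T=\lceil L\Delta/\alpha^2\rceil,\qquad R=\lceil(4e)^{2J}G^2/\alpha^2\rceil .$$
Let $\bar z$ be the noise in $\tilde u$. Since $T\le2L\Delta/\alpha^2$, equation (3) gives
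$$\mathbb E\|\bar z\|^2=\frac{d\bar\sigma^2}R\le\frac{81(J+1)\lambda^4}{S^2}\,\alpha^2.\tag{9}$$
Choose $C_2$ so that $81(J+1)\lambda^4(4e)^{2J}\le e^{2C_2\lambda d}$ whenever $\lambda\ge1$ and $J=\lceil C_1\lambda d\rceil$.

We show that, conditionally on $x_k$,
$$\mathbb E\|g-\nabla f\|^2\le\tfrac14\|\nabla f\|^2+C\alpha^2,\tag{10}$$
where $\nabla f$ stands for $\nabla f(x_k)$.

*Small $S$.* If $\log S<C_2d$, take $\lambda=1$ and $J=0$. Then (10) follows from (2) and (9).

*Large $S$.* Otherwise, take $\lambda=\log S/(C_2d)$ and $J=\lceil C_1\lambda d\rceil$, so that $(4e)^{2J}d\bar\sigma^2/R\le\alpha^2$. By (2),
$$h:=\|\tilde u-\nabla f\|\le\frac{\kappa+\|\nabla f\|}{23}+\|\bar z\| .$$
There are three cases.

- Suppose $\|\tilde u\|>\kappa$. Then $\kappa\le\|\nabla f\|+h$, so $\|g-\nabla f\|=h\le\|\nabla f\|/11+\frac{23}{22}\|\bar z\|$.
- Suppose $\|\tilde u\|\le\kappa$ and $\|\nabla f\|>2\kappa$. Then $\frac12\|\nabla f\|\le h\le\frac3{46}\|\nabla f\|+\|\bar z\|$. Thus $\|g-\nabla f\|\le2\|\nabla f\|\le5\|\bar z\|$.
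- Suppose $\|\tilde u\|\le\kappa$ and $\|\nabla f\|\le2\kappa$. Then projection gives $\|g-\nabla f\|\le\|\hat u-\nabla f\|$.

When $\|\nabla f\|\le2\kappa$, Lemma 1 bounds the bias of $\hat u$ by $4\alpha$. Since $\|u\|\le G$, the variance of $\hat u$ is at most $(4e)^{2J}(G^2+d\bar\sigma^2)/R\le2\alpha^2$. Combining the three cases proves (10).

*Descent.* Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac{\|\nabla f\|^2-\|g-\nabla f\|^2}{2L}.$$
Summing over $k$ and using (10), we obtain $\frac34\mathbb E\|\nabla f(\hat w)\|^2\le2L\Delta/T+C\alpha^2\le C'\alpha^2$. For both choices of parameters, $1/\lambda\le Cd/(d+\log S)$ and $M\le CS^2L\Delta G^2/\alpha_0^4\le Cn^2$. ∎

### C. Basic Losses and Proof of Theorem 3

*Normalization.* Given $\Gamma\ge10$, put $\ell=\kappa/(32\Gamma\mu)$ and replace each loss $F$ by $F(\ell x)/(L\ell^2)$. This divides proximal weights by $L$, gradients by $L\ell$ and updates by $\ell$. In Appendices C and D we may therefore assume
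$$L=1,\qquad\mu\ge24,\qquad\kappa=32\Gamma\mu .$$
A unit gradient corresponds to $\alpha_0/(32\Gamma)$ in the original units. Inequality (4) is unaffected by the rescaling.

*Basic losses.* Let $q(x)=\|x\|^2/4$ for $\|x\|\le\kappa/2$, and $q(x)=\kappa\|x\|/4-\kappa^2/16$ otherwise.

Fix a smooth nonincreasing function $\beta$ that is constant on $(-\infty,2]$ and zero on $[6,\infty)$. We require $|\beta'|,|\beta''|\le1/4$ everywhere and $\beta'\le-1/10$ on $[3,5]$. In particular, $0\le\beta\le1$.

For $D\le d$, a *basic loss* on $\mathbb R^D$ is
$$F(x)=q(x)+\langle v,x\rangle+\theta\sum_{a\in\mathcal A}\beta(\|x-a\|-\tau).\tag{11}$$
Here $\|v\|\le\kappa/16$, $\theta\in[0,1]$ and $|\tau|\le1$. The centers $a\in\mathcal A$ have norm at most $\kappa/4$ and mutual distance at least $20$.

If $D<d$, we add $q$ of the remaining coordinates. Those coordinates contribute the same update for all clients, so we omit them when comparing updates. All records of a client carry the same basic loss.

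The bumps have disjoint supports. Their gradients vanish outside the shells $1\le\|x-a\|\le7$, and their gradients and Hessians have norm at most $1/4$. A basic loss is therefore convex and $1$-smooth, and it is $\frac14$-strongly convex on $\|x\|\le\kappa/2$. It is coercive and has no stationary point outside that ball, so its proximal point is unique for every $\nu\ge0$. Its gradient has norm less than $\kappa$. These properties persist if a further linear term of norm at most $\kappa/16$ is added.

The gradients of two basic losses differ by at most $\kappa/8+1/2\le\kappa$. If the clients' vectors $v$ sum to zero, then $f\ge0$ and $f(0)\le1\le\Delta$, so the dataset is admissible.

Let $\bar f$ be an average of basic losses with $\nabla\bar f(0)=0$. Convexity and local strong convexity give $\|\nabla\bar f(x)\|\ge\frac14\min\{\|x\|,\kappa/2\}$. In particular,
$$\|\nabla\bar f(x)\|\le1/300\quad\Longrightarrow\quad\|x\|\le4/300.\tag{12}$$

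*Proximal points.* Put $s=1/(\nu+1/2)\le2$. Let $\zeta(r)$ be the unique solution of
$$\zeta=\theta\beta'(r-s\zeta).$$
The right side is a contraction in $\zeta$ with constant at most $1/2$. We have $-1/4\le\zeta\le0$, and $\zeta(r)=0$ for $r\notin(2,6)$.

By the implicit function theorem, $\zeta$ is smooth in $(r,s,\theta)\in\mathbb R\times[0,2]\times[0,1]$. By compactness, each of its derivatives is bounded by a constant depending only on the order. Define
$$\psi(y)=\zeta(\|y\|-\tau)\,\frac y{\|y\|},\qquad\psi(0)=0 .$$
This function is supported on $1\le\|y\|\le7$.

**Lemma 2.** *Let $P^0$ be the proximal point of $q+\langle v,\cdot\rangle$ at $(w,\nu)$. The proximal point of (11) is*
$$P^0-s\sum_{a\in\mathcal A}\psi(s\nu w-sv-a).$$

*Proof.* Put $y=s\nu w-sv$. On the ball $\|x\|\le\kappa/2$, the local objective without bumps has gradient $(x-y)/s$. Hence $P^0=y$ whenever either point lies in that ball.

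Suppose $\|y-a\|\le7$ for some $a\in\mathcal A$. The point $x=y-s\psi(y-a)$ lies on the ray from $a$ through $y$, within distance $7.5$ of $a$. By the equation defining $\zeta$, the bump gradient at $x$ equals $\psi(y-a)$. It cancels $(x-y)/s$, so $x$ is the minimizer.

Otherwise, $P^0$ is also farther than $7$ from every center. It then remains the minimizer, and the sum vanishes. ∎

*Proof of Theorem 3.* Take $\Gamma=10$, $D=1$, $\tau=0$, $s=1/(\mu+1/2)$ and $v=10/s$. In both datasets, half the clients have linear term $v$ and half have $-v$.

In $\mathcal D^+$, the first half have one bump of amplitude $\theta=1$ centered at $4$, and the second half have none. In $\mathcal D^-$, the second half have one such bump centered at $24$, and the first half have none. Since
$$s\mu w-sv-4=s\mu w+sv-24,$$
Lemma 2 gives $U^+(w,\mu)=U^-(w,\mu)$.

Now $\nabla f^-(0)=0$ and $\|\nabla f^+(0)\|\ge1/20$. By (12) and smoothness, the two gradients cannot both have norm at most $1/300$ at one point. The output has the same law under both datasets, which gives the last claim. ∎

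### D. Proof of Theorem 4

We use two classical results.

**Fact 1** (Conway–Thompson [24, Ch. II, §9]). There is an absolute constant $c_*>0$ such that every $\mathbb R^D$ contains a self-dual lattice whose nonzero vectors have squared length at least $c_*D$.

**Fact 2** (Richter–Tchakaloff [25]). Given a probability measure on a measurable set and $k$ integrable real functions, some probability measure on at most $k+1$ points of that set gives the same $k$ integrals.

*Parameters.* Put $\eta=K^{-(A+1)}$ and $E=\log(1/\eta)$. Let $\lambda_0=C_A\log(2Q)$, with the constant fixed in Step 3, and set
$$D=\min\{d,\lfloor E/\lambda_0\rfloor\},\qquad\lambda=E/D .$$
By the hypothesis on $K$, we may assume that $E\ge\lambda_0\ge1$ and that $K$ exceeds any given constant depending on $A$. Then
$$\lambda_0\le\lambda\le\max\{E/d,\,2\lambda_0\}.\tag{13}$$

Rescaling the lattice of Fact 1 gives $\Lambda\subset\mathbb R^D$ with minimum distance at least $20$, whose dual $\Lambda^*$ has minimum distance at least $r_*=c_*D/20$. Define
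$$b=\frac{2\sqrt E}{\pi r_*},\qquad\Gamma=10+3b\sqrt E\le C\lambda,$$
and normalize as in Appendix C with this $\Gamma$. The parameter $s$ ranges between $s_0=1/(\mu+1/2)$ and $s_1=1/(\underline\mu+1/2)$, and $s_1/s_0\le2Q$.

For a cutoff $\varrho\ge4$, let
$$\mathcal A^\pm(\varrho)=\{a\in\Lambda\pm4e_1:\|a\|\le\varrho\}.$$
This set contains $\pm4e_1$, and its other points have norm at least $16$. For $y\in\mathbb R^D$, define
$$\Psi^\pm(v,\varrho,\tau)=\sum_{a\in\mathcal A^\pm(\varrho)}\psi(y-sv-a).$$
At most one term is nonzero, so $\|\Psi^\pm\|\le1/4$.

Steps 1–3 take $\theta=1$. They construct a finitely supported law for $(v,\varrho,\tau)$, not depending on $y$ or $s$, such that
$$\|\mathbb E(\Psi^+-\Psi^-)\|\le C_A\eta\qquad\text{for all }y\in\mathbb R^D,\ s\in[s_0,s_1].\tag{14}$$

**Step 1: A continuous population.** Let $V\sim\mathcal N(0,(b/s_0)^2I_D)$. Independently, let
$$\Pr[\varrho\ge r]=e^{-(r^2-16)/(2b^2)},\qquad r\ge4 .$$
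Fix $\tau\in[-1,1]$, and write $\varphi_s$ for the density of $sV$. Then $\mathbb E\Psi^\pm=\int\psi(x)W^\pm(x)\,dx$, where
$$W^\pm(x)=\sum_{a\in\Lambda\pm4e_1}e^{-(\|a\|^2-16)/(2b^2)}\varphi_s(y-x-a).$$

As a function of $a$, the summand is a multiple of an isotropic Gaussian density with coordinate variance at least $b^2/2$. Let $W(x)$ be its integral divided by $\det\Lambda$. This quantity does not depend on the sign. Poisson summation gives
$$\Big|\frac{W^\pm(x)}{W(x)}-1\Big|\le\sum_{a^*\in\Lambda^*\setminus\{0\}}e^{-\pi^2b^2\|a^*\|^2}\le\sum_{j\ge1}(2j+3)^De^{-4Ej^2}\le\sum_{j\ge1}e^{-2Ej}\le\eta .$$
Here we used $D\le E$ and the packing bound $(2j+3)^D$ on the number of dual vectors shorter than $(j+1)r_*$.

It follows that $|W^+-W^-|\le4\eta W^+$. Since $\int\|\psi\|W^+=\mathbb E\|\Psi^+\|\le1/4$, we obtain $\|\mathbb E(\Psi^+-\Psi^-)\|\le\eta$.

The event $\|s_0V\|>\Gamma$ has probability at most $\eta$ by Gaussian concentration, and so does $\varrho>\Gamma$ by its definition. Condition on their complements. This preserves independence and changes the expectation by at most $2\eta$. Now $\|V\|\le\kappa/16$ and $\varrho\le\kappa/4$, as (11) requires.

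Finally, round $\varrho$ down to the nearest norm of a point of $\Lambda+4e_1$. The two cosets are reflections of each other, so neither $\mathcal A^+(\varrho)$ nor $\mathcal A^-(\varrho)$ changes. By packing, $\varrho$ now takes at most $(1+\Gamma/10)^D$ values.

**Step 2: Finitely many shifts.** Draw $\tau$ independently from $\mathcal N(0,1/(2E))$ conditioned on $[-1,1]$. Put $k=\lceil E\rceil$.

*Claim.* For each $s$, $\varrho$ and sign, and on each ball of radius $1/16$, the function
$$x\mapsto\mathbb E_\tau\sum_{a\in\mathcal A^\pm(\varrho)}\psi(x-a)$$
is within $2\eta$ of a vector polynomial of degree at most $k$.

The ball meets at most one shell $1\le\|x-a\|\le7$. If it meets none, the function is zero on it. Otherwise, its center $x_0$ satisfies $\|x_0-a\|\ge15/16$, and on the ball the function equals
$$\bar\zeta(\|x-a\|)\frac{x-a}{\|x-a\|},\qquad\bar\zeta(r)=\mathbb E_\tau\zeta(r-\tau).$$
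Removing the conditioning on $\tau$ changes $\bar\zeta$ by at most $\eta$. The resulting Gaussian convolution $\tilde\zeta$ is entire, with $|\tilde\zeta(r)|\le\frac14e^{E(\operatorname{Im}r)^2}$.

Take a real unit vector $h$ and a complex $t$ with $|t|\le1/4$, and put $p=x_0-a+th$. Then $\|\operatorname{Re}p\|\ge11/16$ and $\|\operatorname{Im}p\|\le1/4$. Hence $\operatorname{Re}(p\cdot p)>0.4$ and $\|p\|^2\le2|p\cdot p|$. By (6), the function
$$t\mapsto\tilde\zeta(\sqrt{p\cdot p})\,\frac p{\sqrt{p\cdot p}}$$
is holomorphic on this disc and bounded by $e^{E/16}$.

For $|t|\le1/16$, Cauchy's estimate bounds its Taylor remainder after degree $k$ by $e^{E/16}4^{-k}\le\eta$. These one-variable Taylor polynomials are restrictions of the multivariate Taylor polynomial at $x_0$. The claim follows.

Partition the ball $\|v\|\le\Gamma/s_0$ into at most $(1+64\Gamma Q)^D$ measurable cells, each contained in a ball of radius $1/(16s_1)$. The number of monomials of degree at most $k$ is
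$$\binom{k+D}D\le(3e\lambda)^D .$$
Apply Fact 2 to the law of $V$ and to all products of a cell indicator with such a monomial. For every $y$ and $s$, the map $v\mapsto y-sv$ sends each cell into a ball of radius $1/16$. By the claim, the new law changes $\mathbb E\Psi^\pm$ by at most $4\eta$.

The old law is symmetric, so the reflection of the new law has the same guarantee, using the reflected cells. Average the two. The law of $V$ is now symmetric and has at most $(CQ\lambda^2)^D$ atoms.

**Step 3: Finitely many radii.** Put $N=\lceil K^{1/4}\rceil$ and $k_0=\lceil4(A+1)\rceil$, so that $N^{-k_0}\le\eta$. Split $[-1,1]$ into $N$ equal intervals.

The derivatives of $\zeta$ are bounded. Hence, for fixed $v$ and $\varrho$, on each interval $\Psi^\pm$ is within $C_A\eta$ of a polynomial in $\tau$ of degree less than $k_0$. Fact 2 replaces the law of $\tau$ by one with at most $k_0N+1$ atoms, at an additional error of $C_A\eta$. This proves (14).

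The product law has
$$K_0\le(k_0N+1)(CQ\lambda^3)^D$$
atoms. Choose the constant in $\lambda_0$ so that $\log(CQ\lambda^3)\le\lambda/(4(A+1))$ for every $\lambda\ge\lambda_0$. Then $(CQ\lambda^3)^D\le K^{1/4}$, and so $K_0\le C_AK^{1/2}$.

**Step 4: Equally weighted clients.** Rounding the masses to multiples of $1/K$ would destroy (14). We instead represent a fractional number of clients by sliding a ramp of amplitudes.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For every smooth function $g$ on $[0,1]$ with $g(0)=0$ and every real $m\ge0$,
$$\Big\|\sum_{j\ge1}\Big[g\big(\chi(\tfrac{j-m}N)\big)-g\big(\chi(\tfrac jN)\big)\Big]-m\,g(1)\Big\|\le C_A\|g\|_{C^{k_0+1}}\,m\,\eta.\tag{15}$$

To see this, let $h=(g\circ\chi)'$. It is smooth, is supported on $[0,1]$, and has integral $-g(1)$. The derivative of the sum with respect to $m$ is
$$-\frac1N\sum_{j\in\mathbb Z}h\Big(\frac{j-m}N\Big),$$
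because the terms with $j\le0$ vanish. By Poisson summation, this differs from $g(1)$ by at most $\sum_{l\ne0}\|\hat h(lN)\|\le C_A\|g\|_{C^{k_0+1}}N^{-k_0}$. Integrating over $m$ proves (15).

For each atom $\omega=(v,\varrho,\tau)$ of mass $\pi_\omega$, set $m_\omega=K\pi_\omega/4$. Create a plus block and a minus block, each with $\lceil m_\omega\rceil+N$ clients. These clients have basic losses with parameters $v$ and $\tau$, and with centers $\mathcal A^+(\varrho)$ or $\mathcal A^-(\varrho)$ according to the block. The amplitude $\theta$ of the $j$th client is as follows.

| | Plus block | Minus block |
|---|---|---|
| $\mathcal D^+$ | $\chi((j-m_\omega)/N)$ | $\chi(j/N)$ |
| $\mathcal D^-$ | $\chi(j/N)$ | $\chi((j-m_\omega)/N)$ |

The blocks use at most $K/2+2K_0(N+1)\le K$ clients. Give every remaining client the loss $q$. The vectors $v$ sum to zero by symmetry, so both datasets are admissible.

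Apply Lemma 2 with $y=s\nu w$. The terms $P^0$ are the same in both datasets and cancel. For each block, apply (15) with $g(\theta)$ equal to $\Psi^\pm$ at amplitude $\theta$. This function vanishes at zero, and its derivatives are bounded uniformly in the other parameters. We obtain
$$\|U^+-U^-\|\le\frac s4\Big(\|\mathbb E(\Psi^+-\Psi^-)\|+C_A\eta\Big)\le C_As\eta .$$
Since $s\le2/(\nu+1)$ and $\kappa\ge1$, this implies (4) for large $K$.

**Step 5: Separated solutions.** At the origin, only the bumps centered at $\pm4e_1$ contribute. Such a bump has gradient $\pm\theta|\beta'(4-\tau)|e_1$ there. Hence $\nabla f^-(0)=-\nabla f^+(0)$. Applying (15) with $g(\theta)=\theta$ gives
$$\|\nabla f^+(0)\|\ge\frac1{10K}\sum_\omega(1-C_A\eta)\,m_\omega\ge\frac1{50}.$$

Suppose both gradients had norm at most $1/300$ at some $x$. Applying (12) to $(f^++f^-)/2$ gives $\|x\|\le4/300$. Smoothness then gives $\|\nabla f^+(x)\|\ge2/300$, a contradiction.

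In the original units, the larger of the two gradient norms is therefore at least $\alpha_0/(9600\Gamma)\ge c\alpha_0/\lambda$ at every point. With (13), this proves (5). ∎

### E. Proof of Theorem 5

Take the datasets of Theorem 4 with $A=3/\gamma$, so that $K^{-A}\le n^{-3}$. Let $\mathbb P^\pm$ be their transcript laws. We first show that
$$\mathbb P^+[\mathsf{SNR}>n^4]\le0.15.\tag{16}$$
Only the private case needs an argument.

Form $\mathcal D'$ from $\mathcal D^+$ by adding $\frac\kappa{16}\langle e_1,\cdot\rangle$ to one record. The owner's loss gains a linear term of norm $\kappa K/(16n)$. Its local objective has a $(\nu+L)$-Lipschitz gradient, so its minimizer moves by at least that norm divided by $\nu+L$. Thus
$$h_m:=U^+(w_m,\nu_m)-U'(w_m,\nu_m)\quad\text{satisfies}\quad\|h_m\|\ge\frac\kappa{16n(\nu_m+L)}.$$

Put $\mathcal V=\sum_m\|h_m\|^2/\sigma_m^2$, so that $\mathsf{SNR}\le256n^2\mathcal V$. Under $\mathbb P^+$, the log-likelihood ratio against $\mathcal D'$ is
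$$\mathcal L=\sum_m\frac{\langle h_m,z_m\rangle}{\sigma_m}+\frac{\mathcal V}2 .$$
For $\mathcal B=\{\mathcal L>\varepsilon+1\}$, privacy gives $\mathbb P^+[\mathcal B]\le e^{-1}\mathbb P^+[\mathcal B]+\delta$. Hence $\mathbb P^+[\mathcal B]\le2\delta\le0.1$.

Both $h_m$ and $\sigma_m$ are determined before $z_m$ is drawn. Successive conditioning therefore gives $\mathbb E\,e^{-\mathcal L/2+\mathcal V/8}=1$. By Markov's inequality,
$$\mathbb P^+[\mathcal V>4\varepsilon+28,\ \mathcal L\le\varepsilon+1]\le e^{-3}<0.05 .$$
Since $256n^2(4\varepsilon+28)\le n^4$ for large $n$, inequality (16) follows.

Now stop the protocol just before any round that would make its running signal-to-noise ratio exceed $n^4$. By (4) and the chain rule, the relative entropy between the two stopped transcripts is at most $\frac12n^{-6}n^4$. By Pinsker's inequality, their total variation distance is at most $1/(2n)\le0.1$.

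Let $\alpha$ be the right side of (5), and let $\mathcal G=\{\|\nabla f^+(\hat w)\|<\alpha\}$. Comparing the runs that are not stopped gives
$$\mathbb P^-[\mathcal G]\ge\mathbb P^+[\mathcal G]-0.15-0.1 .$$
On $\mathcal G$, inequality (5) forces $\|\nabla f^-(\hat w)\|\ge\alpha$. The probabilities of an error of at least $\alpha$ on the two datasets thus sum to at least $3/4$, so one of them is at least $3/8$. Since $\log K\le\log n$, the theorem follows. ∎
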